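\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,geometry}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}:}

\title{Statistical and Computational Limits of Partially Linear Regression using an Arbitrary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A regression contains an unobserved social influence, and the researcher sees one network with $n$ agents and average degree $d$. Link formation is left unmodeled. The regressors and errors are conditionally independent across agents, and the social influence is approximately an unknown continuous function of sums of friends' unobserved traits. In a graphon model this last condition says exactly that the social influence is a function of the agent's link function. I give an estimator of the slope that is consistent whenever $d\to\infty$. For social influences of bounded complexity its rate is $d^{-1/2}$, which is optimal in the worst case over networks. A closed-form estimator is consistent whenever $d=n^{1-o(1)}$. If $d\le n^{1-\epsilon}$, there are networks on which matching with nonnegative network-based weights is inconsistent. If local pseudorandom generators with polynomial stretch exist, no polynomial-time estimator is consistent in general in that range. When the social influence is a polynomial of order $q\ge3$ and the maximum degree is $O(d)$, the computational threshold is $d=n^{1-2/q}$, with the lower bound resting on the noisy parity conjecture.
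\end{abstract}

\section{Introduction}
People who take up a program usually have different friends from people who do not, and friends matter for outcomes. A farmer who adopts a new seed may, for example, be surrounded by experienced neighbors whose advice would have raised her yield anyway. A survey can record who her neighbors are. It rarely records which of their traits matter or how those traits combine.

Auerbach (2022) shows that the network can stand in for this missing information. He matches agents with similar columns of the squared adjacency matrix and differences their outcomes. His argument needs a dense network whose links are independent given latent types, and he leaves sparse networks open. Many networks of interest are sparse, clustered and strategically formed. It is therefore important to know whether density and a model of link formation are really needed.

This paper shows that neither is needed statistically, but that without a model, near-density is needed computationally under a standard cryptographic conjecture. I keep the requirement that the regressors have exogenous idiosyncratic variation. I replace the latent types by a condition that makes sense in any network: the social influence can be approximated by continuous functions of finitely many sums of friends' unobserved traits. The table reports whether the slope can then be estimated consistently on all networks with a given average degree $d$.

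\begin{center}
\begin{tabular}{lll}\toprule
Average degree & By some estimator & In polynomial time\\\midrule
bounded & no (Proposition 1) & no\\
$d\to\infty$, $d\le n^{1-\epsilon}$ & yes (Proposition 2) & no, under Conjecture 1 (Proposition 4)\\
$d=n^{1-o(1)}$ & yes & yes (Proposition 3)\\\bottomrule
\end{tabular}
\end{center}

For social influences of bounded complexity the worst-case rate is exactly $d^{-1/2}$. The gap in the middle row can thus be extreme. At $d=n^{0.99}$ the slope can be estimated at rate $n^{-0.495}$, yet under Conjecture 1 no fast algorithm is even consistent. Proposition 5 finds the corresponding threshold for polynomial social influences of each order, on networks with maximum degree $O(d)$.

Earlier work restricts link formation through a graphon, latent space or homophily model (Auerbach 2021, 2022; Johnsson and Moon 2021; McFowland and Shalizi 2023; Starck 2025; see also Zeleneev 2026). Other work takes the nuisance to be smooth across links or to lie in a leading eigenspace (Li et al.\ 2019; Le and Li 2022), or takes the confounding traits to be observed (Leung and Loupos 2022). I am not aware of an earlier result for arbitrary networks and nonlinear functions of unobserved traits, or of a computational lower bound for this problem.

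Several tools are borrowed. The estimators use minimax linear weights (Donoho 1994; Armstrong et al.\ 2020; Hirshberg and Wager 2021), and the complexity measure follows Barron (1993). The kernel argument is related to Shalev-Shwartz et al.\ (2011). Daniely and Vardi (2021) derive hardness of learning from local generators. Proposition 5 adapts the connection between estimation and refutation in Barak and Moitra (2016), the decomposition of Abascal et al.\ (2021), and the reweighting of Hsieh et al.\ (2023).

There are three limitations. As in Auerbach (2022), the idiosyncratic part of the regressors may not affect the links. The negative results are worst-case statements, so they leave room for fast methods under particular formation models. The lower bounds on running time rest on unproved conjectures, although every other result is unconditional.

\section{Framework}
\subsection{Model}
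Agent $i\in\{1,\dots,n\}$ has an outcome $y_i\in\R$ and a row vector of regressors $x_i\in\R^k$, with
\begin{equation}\label{model}
y_i=x_i\beta+\lambda_i+\varepsilon_i .
\end{equation}
The social influence $\lambda_i$ and the error $\varepsilon_i$ are unobserved. The data are the stacked arrays $y$ and $X$ and a nonzero symmetric binary adjacency matrix $D$. Let $d=n^{-1}\sum_{ij}D_{ij}$ and $W=D/d$. For $u,v\in\R^n$ write $\ip{u}{v}=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=\ip{u}{u}$. Functions act on vectors entry by entry.

A \emph{process} is a sequence of such models indexed by $n$. The positive constants $c$ and $C$ do not depend on $n$ and may change between appearances. Bounds imposed on random quantities need only hold with probability approaching one.

\stmt{Assumption 1} There is a $\sigma$-field $\F$ such that $D$ is $\F$-measurable and the pairs $(x_i,\varepsilon_i)$ are independent across $i$ given $\F$. Also $E[\varepsilon_i|x_i,\F]=0$, $E[\varepsilon_i^2|x_i,\F]\le C$, and $n^{-1}\sum_iE[|x_i|^4|\F]\le C$.

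\stmt{Assumption 2} The smallest eigenvalue of $n^{-1}\sum_i\mathrm{Var}(x_i|\F)$ is at least $c$.
\medskip

One can think of $\F$ as everything that determined the network, including latent types, common shocks and the choice of equilibrium. Apart from the moment bound, the means $E[x_i|\F]$ are unrestricted, so $x_i$ can be strongly related to $\lambda_i$. The vector $\lambda$ need not be $\F$-measurable. It may depend on other agents' regressors and outcomes.

\subsection{Identification}
\subsubsection{Peer aggregates}
Call a vector $a\in\R^n$ a \emph{trait}, and call $(Wa)_i=d^{-1}\sum_jD_{ij}a_j$ agent $i$'s \emph{peer aggregate} of that trait. The aggregate of the constant trait is the relative degree $s_i=(W\mathbf 1)_i$.

\stmt{Assumption 3} For every $\epsilon>0$ there are an integer $m$ and a bounded continuous $\phi:\R^m\to\R$, neither depending on $n$, and random traits $a_1,\dots,a_m\in[-1,1]^n$, such that
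\[
\limsup_{n\to\infty}P\big(\|\lambda-\phi(Wa_1,\dots,Wa_m)\|>\epsilon\big)\le\epsilon .
\]

The researcher does not know $m$, $\phi$ or the traits. The traits may depend on the data in any way.

One example is a social interactions model with $\lambda=\phi(Wy,WX,Wa,W\mathbf 1)$ and bounded $y$, $X$ and $a$. Assumption 3 then holds at every equilibrium. Another is homophily. Suppose that $|\lambda_i|\le1$, $s_i\ge c$ and $(nd)^{-1}\sum_{ij}D_{ij}|\lambda_i-\lambda_j|\to_p0$, as may happen in a spatial network. Then $\lambda$ is close to $W\lambda/W\mathbf 1$. The third example is the model of Auerbach (2022), with or without density.

\stmt{Lemma 1} Let $\{w_i\}$ and $\{\eta_{ij}\}_{i<j}$ be independent standard uniforms and $D_{ij}=1\{\eta_{ij}\le\rho_nf(w_i,w_j)\}$. Here $f:[0,1]^2\to[0,1]$ is symmetric and measurable, $\iint f>0$, $\rho_n\le1$ and $n\rho_n\to\infty$. Let $\lambda_i=\lambda(w_i)$ for a bounded measurable function $\lambda$. Then Assumption 3 holds if and only if $\lambda(w)$ is almost surely a measurable function of the link function $f(w,\cdot)\in L^2[0,1]$.
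\medskip

Auerbach assumes that $\lambda(w)$ is uniformly continuous in the link function and imposes a continuity condition on $f$. In his model Assumption 3 is therefore weaker than his conditions.

\subsubsection{Peer aggregates cannot imitate noise}
A single trait has $n$ free entries, so it might seem that Assumption 3 restricts nothing. To see why it does, define
\[
\mathcal A=\{(Wa+t\mathbf 1)_+:\ \|a\|\le1,\ |t|\le1\},
\]
where $u_+=\max(u,0)$. The \emph{imbalance} of $z\in\R^n$ and the \emph{complexity} of $g\in\R^n$ are
\[
|z|_*=\max_{g\in\mathcal A}|\ip{z}{g}|,\qquad
|g|_W=\inf\Big\{\sum_l|\gamma_l|:\ g=\sum_l\gamma_lg_l,\ g_l\in\mathcal A\Big\},
\]
so that $|\ip{z}{g}|\le|z|_*|g|_W$.

A linear aggregate has $|Wa|_W\le2\|a\|$. If the maximum degree is at most $Cd$, any fixed infinitely differentiable function of finitely many aggregates of bounded traits has bounded complexity. In any network, Assumption 3 implies that $\lambda$ is close to a vector of bounded complexity. The last two facts are Lemma A2.

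\stmt{Lemma 2} For every fixed network, if $\xi_1,\dots,\xi_n$ are independent with mean zero and variance at most $\sigma^2$, then $E|\xi|_*\le8\sigma/\sqrt d$.
\medskip

Thus when $d$ is large, the idiosyncratic part of a regressor is nearly orthogonal to all social influences of bounded complexity at once. This is what separates $X\beta$ from $\lambda$. It does not require that any two agents have similar links.

\subsubsection{The limit of identification}
Slopes closer than a constant times $d^{-1/2}$ cannot in general be told apart.

\stmt{Proposition 1} Let $k=1$ and let $h\in[2,n/2]$ be a power of two. There is a network with $h/4\le d\le h/2$ and two models on it that generate the same distribution of data and have slopes differing by $(8d)^{-1/2}$. Both satisfy Assumptions 1--2 with universal constants and have $\lambda=Wa$ for some $\|a\|\le1$. If $h$ is fixed as $n\to\infty$, both also satisfy Assumption 3.

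\subsection{Estimation}
\subsubsection{Estimators}
Let $p$ be a seminorm on $\R^n$ built from the network, and let $e_l$ be the $l$th unit vector in $\R^k$. Each estimator I propose estimates $\beta_l$ by $\ip{z_l}{y}$, where
\begin{equation}\label{prog}
z_l\ \text{ minimizes }\ \|z\|^2+p(z)^2\ \text{ subject to }\ X'z/n=e_l .
\end{equation}
The first estimator, $\hat\beta$, uses $p(z)=\sqrt d\,|z|_*$. The accompanying estimator $\hat\lambda$ minimizes $\|y-X\hat\beta-g\|$ over $|g|_W\le d^{1/4}$.

The second estimator uses $p(z)^2=z'Kz/n$, where $K$ is computed from the squared adjacency matrix:
\[
K_{ij}=\exp\Big(-\frac{(D^2)_{ii}+(D^2)_{jj}-2(D^2)_{ij}}{2d}\Big).
\]
In this case (\ref{prog}) gives generalized least squares,
\begin{equation}\label{gls}
\tilde\beta=\big(X'(I+K)^{-1}X\big)^{-1}X'(I+K)^{-1}y .
\end{equation}
Neither estimator requires the choice of a tuning parameter.

\subsubsection{Consistency}
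\stmt{Proposition 2} Under Assumptions 1--2,
\[
|\hat\beta-\beta|=O_p\Big(\inf_{g}\big\{\|\lambda-g\|+d^{-1/2}|g|_W\big\}+n^{-1/2}\Big).
\]
In particular, $\hat\beta-\beta=O_p(d^{-1/2})$ if $|\lambda|_W=O_p(1)$. Under Assumptions 1--3, if $d\to_p\infty$, then $\hat\beta-\beta\to_p0$ and $\|\hat\lambda-\lambda\|\to_p0$.
\medskip

By Proposition 1, neither the rate nor the condition $d\to\infty$ can be improved over all networks. The method also gives confidence intervals. Suppose that $|\lambda|_W\le B$ and that the errors are conditionally sub-Gaussian with parameter $\sigma$. Since $\hat\beta_l-\beta_l=\ip{z_l}{\lambda}+\ip{z_l}{\varepsilon}$, the interval
\[
\hat\beta_l\pm\Big(B|z_l|_*+\sigma\|z_l\|\sqrt{2\log(2/\alpha)/n}\Big)
\]
has coverage at least $1-\alpha$ in finite samples. By Lemma A1 its length is $O_p(d^{-1/2})$.

\stmt{Proposition 3} Under Assumptions 1--3, if $\log d/\log n\to_p1$, then $\tilde\beta-\beta\to_p0$. Under Assumptions 1--2, if $d\ge cn$ and $\lambda$ is a fixed polynomial in finitely many aggregates of traits in $[-1,1]^n$, then $\tilde\beta-\beta=O_p(n^{-1/2})$.
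\medskip

For consistency of $\hat\beta$ and $\tilde\beta$, the proofs only need the largest conditional error variance to be $o_p(n)$, which Auerbach's moment conditions imply. By Lemma 1, both estimators are therefore consistent under his Assumptions 1--3 whenever $\iint f>0$.

\subsection{Computation}
\subsubsection{Why density is needed}
Program (\ref{prog}) is convex, but the obvious way to evaluate $|z|_*$ searches over the $2^n$ sign patterns of $Wa+t\mathbf 1$. The estimator (\ref{gls}) is fast but needs a nearly dense network. This section gives two senses in which that requirement cannot be relaxed.

Call an estimator \emph{quadratic} if it equals $(X'AX)^{-1}X'Ay$ for a positive semidefinite matrix $A$ that depends only on $D$. This class contains every pairwise difference estimator with nonnegative network-based weights, including Auerbach's. It also contains regressions on estimated community dummies or eigenvectors, and (\ref{gls}).

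Two sequences of distributions indexed by $N$ are \emph{indistinguishable} if, for all circuits of size polynomial in $N$, their acceptance probabilities differ by $o(1)$. A map is \emph{$\ell$-local} if each output depends on at most $\ell$ inputs.

\stmt{Conjecture 1 (local pseudorandom generators)} For every $\tau>1$ there are an integer $\ell$ and $\ell$-local maps $G_N:\{\pm1\}^N\to\{\pm1\}^{\lfloor N^\tau\rfloor}$ such that $G_N(b)$, for uniform $b$, is indistinguishable from a uniform string.
\medskip

This is a standard assumption in cryptography. See Goldreich (2000) and Applebaum (2013) for candidates and Jain et al.\ (2021) for a prominent use. Polynomial-time estimators below may be randomized.

\stmt{Proposition 4} Let $k=1$, $\epsilon>0$ and $1\le d_n\le n^{1-\epsilon}$. Consider the processes that satisfy Assumptions 1--3, have $d\asymp d_n$ and $|\lambda|_W=O(1)$, and have $\lambda=\phi(Wa)$ for a fixed polynomial $\phi$ and a single trait $a\in[0,1]^n$.
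\begin{itemize}
\item[(i)] There is one such process under which every quadratic estimator is inconsistent.
\item[(ii)] Under Conjecture 1, there are two such processes, with the same network and the same $\phi$, such that no polynomial-time estimator is consistent under both.
\end{itemize}

The idea is as follows. Let each agent be linked to the members of a few groups of size about $d$, and give each group a hidden binary trait. There are only about $n/d$ hidden bits, so there is ample data to control for them. But the map from these bits to the social influences can be any local map, including a pseudorandom generator. Confounding then looks like idiosyncratic variation to every fast algorithm.

\subsubsection{Polynomial social influence}
Limiting the order of the nonlinearity lowers the threshold. The corresponding lower bound uses the conjectured hardness of sparse noisy parities (see Feige 2002; Alekhnovich 2003; Barak and Moitra 2016).

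\stmt{Conjecture 2 (noisy parity of order $q$)} For some $\theta\in(0,1)$ and every $\epsilon>0$ the following holds. Independently draw a uniform $b\in\{\pm1\}^N$ and, for $i\le N^{q/2-\epsilon}$, uniform $q$-subsets $S_i\subset\{1,\dots,N\}$ and signs $\nu_i$ with mean $\theta$. Then the list of pairs $(S_i,\nu_i\prod_{u\in S_i}b_u)$ is indistinguishable from the list in which the second entries are independent uniform signs.

\stmt{Proposition 5} Fix $q\ge2$. Consider the processes that have maximum degree at most a constant times $d$ and satisfy Assumptions 1--3 with each $\phi$ equal to a polynomial of degree at most $q$ on the range of the aggregates.
\begin{itemize}
\item[(i)] There is a polynomial-time estimator of $\beta$ that is consistent under every such process with $d\ge n^{1-2/q}\log^6n$.
\item[(ii)] Let $k=1$, $q\ge3$, $\epsilon>0$ and $\log^2n\le d_n\le n^{1-2/q-\epsilon}$. Under Conjecture 2, no polynomial-time estimator is consistent under every such process with $d\asymp d_n$.
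\end{itemize}

Linear and quadratic social influences are thus tractable at polylogarithmic degree, while cubic ones have threshold $n^{1/3}$. Given the hidden bits, the hard case in (ii) is a blockmodel with independent and identically distributed agents. It has the form that Auerbach (2022) suggests for sparse networks, in which $f$ and $\lambda$ vary with $n$.

\section{Conclusion}
If the social influence is revealed by friends' traits and the regressors have exogenous idiosyncratic variation, any network with growing average degree contains enough information to estimate the slope. What a model of link formation can add in that setting is a faster rate or a feasible way to extract the information. Under Conjecture 1, a feasible method that works on all networks requires $d=n^{1-o(1)}$.

It would be useful to know which economic restrictions, other than low polynomial order, make sparse networks tractable. Allowing the regressors' idiosyncratic variation to affect the links is another open direction.

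\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abascal, J., V. Guruswami, and P. Kothari (2021). Strongly refuting all semi-random Boolean CSPs. \emph{SODA}.
\item Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{FOCS}.
\item Applebaum, B. (2013). Pseudorandom generators with long stretch and low locality from random local one-way functions. \emph{SIAM Journal on Computing} 42.
\item Armstrong, T., M. Koles\'ar, and S. Kwon (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\item Auerbach, E. (2021). Identification and estimation of a partially linear regression model using network data: Inference and an application to network peer effects. arXiv:2105.10002.
\item Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90, 347--365. arXiv:1903.09679.
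\item Barak, B. and A. Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.
\item Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39.
\item Daniely, A. and G. Vardi (2021). From local pseudorandom generators to hardness of learning. \emph{COLT}.
\item Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.
\item Feige, U. (2002). Relations between average case complexity and approximation complexity. \emph{STOC}.
\item Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.
\item Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49.
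\item Hsieh, J.-T., P. Kothari, and S. Mohanty (2023). A simple and sharper proof of the hypergraph Moore bound. \emph{SODA}.
\item Jain, A., H. Lin, and A. Sahai (2021). Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}.
\item Johnsson, I. and H. R. Moon (2021). Estimation of peer effects in endogenous social networks: Control function approach. \emph{Review of Economics and Statistics} 103.
\item Le, C. and T. Li (2022). Linear regression and its inference on noisy network-linked data. \emph{Journal of the Royal Statistical Society B} 84.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Leung, M. and P. Loupos (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.
\item Li, T., E. Levina, and J. Zhu (2019). Prediction models for network-linked data. \emph{Annals of Applied Statistics} 13.
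\item McFowland, E. and C. Shalizi (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. \emph{Journal of the American Statistical Association} 118.
\item Shalev-Shwartz, S., O. Shamir, and K. Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing} 40.
\item Starck, V. (2025). Improving control over unobservables with network data. arXiv:2511.00612.
\item Tropp, J. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8.
\item Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
\end{list}}

\appendix
\small
\section{Appendix}

\subsection{Lemmas}
\stmt{Proof of Lemma 2} Let $r_i$ be independent uniform signs and $u_i=r_i|\xi_i|$. The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) gives $E\sup_{v\in V}|\sum_ir_i(v_i)_+|\le2E\sup_{v\in V}|\sum_ir_iv_i|$ for bounded $V\subset\R^n$. Symmetrize, and apply this given $\xi$ to the vectors with entries $v_i=|\xi_i|((Wa)_i+t)$. Then
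\[
E|\xi|_*\le2E|u|_*\le4E\sup_{\|a\|\le1,\,|t|\le1}|\ip{u}{Wa+t\mathbf 1}|=4E\|W'u\|+4E|\ip{u}{\mathbf 1}| .
\]
The $u_i$ are uncorrelated with mean zero. So $E\|W'u\|^2\le\sigma^2n^{-1}\sum_{ij}W_{ij}^2=\sigma^2/d$ and $E\ip{u}{\mathbf 1}^2\le\sigma^2/n\le\sigma^2/d$. $\square$

\stmt{Lemma A1} Suppose Assumptions 1--2 hold. Let $p$ be an $\F$-measurable seminorm such that, with probability approaching one, $E[p(\xi)|\F]\le C$ whenever the $\xi_i\in[-1,1]$ are independent with mean zero given $\F$. Let $z_l$ be determined by $X$ and $\F$, satisfy the constraint in (\ref{prog}), and attain the minimum to within one. Then $\|z_l\|+p(z_l)=O_p(1)$ and
\[
\ip{z_l}{y}-\beta_l=\ip{z_l}{\lambda}+O_p(n^{-1/2}).
\]

\stmt{Proof} Let $\Xi$ have rows $x_i1\{|x_i|\le T\}-E[x_i1\{|x_i|\le T\}|\F]$, and put $\Gamma=X'\Xi/n$. By Cauchy--Schwarz and the fourth moment bound, $E[\Gamma|\F]$ is within $C/T$ of $n^{-1}\sum_i\mathrm{Var}(x_i|\F)$. By conditional independence, $\Gamma-E[\Gamma|\F]=O_p(n^{-1/2})$. For a large fixed $T$, Assumption 2 then gives $\Gamma^{-1}=O_p(1)$.

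The vector $\Xi\Gamma^{-1}e_l$ satisfies the constraint. Each column of $\Xi/(2T)$ meets the condition on $\xi$, so the objective at this vector is $O_p(1)$. This proves the first claim.

The constraint gives $\ip{z_l}{y}-\beta_l=\ip{z_l}{\lambda}+\ip{z_l}{\varepsilon}$. Given $X$ and $\F$, the last term has mean zero and variance at most $n^{-1}\|z_l\|^2\max_iE[\varepsilon_i^2|x_i,\F]$. $\square$

\stmt{Lemma A2} Let $\phi:\R^m\to\R$ and $a_1,\dots,a_m\in[-1,1]^n$, and put $g_0=\phi(Wa_1,\dots,Wa_m)$.
\begin{itemize}
\item[(i)] If $\phi$ is bounded and continuous and $\epsilon>0$, there is a $g$ with $\|g_0-g\|\le\epsilon$ and $|g|_W\le B$, where $B$ depends only on $\phi$ and $\epsilon$.
\item[(ii)] If $\phi$ is infinitely differentiable and $\max_is_i\le R$, then $|g_0|_W$ is bounded in terms of $\phi$ and $R$.
\end{itemize}

\stmt{Proof} (i) We have $|(Wa)_i|\le s_i$ for $a\in[-1,1]^n$. The $s_i$ average to one, so at most a fraction $1/R$ of them exceed $R$. Multiply $\phi$ by a cutoff equal to one on $[-R,R]^m$, extend it periodically, and apply Fej\'er's theorem. This gives trigonometric polynomials that are bounded by $\sup|\phi|$ and converge to $\phi$ uniformly on $[-R,R]^m$. Taking $R$ large, $g_0$ is within $\epsilon/2$ of a fixed finite linear combination of vectors $\cos(\omega Wa+\vartheta)$ with $a\in[-1,1]^n$.

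Replace each function $\cos(\omega\,\cdot+\vartheta)$ by its piecewise linear interpolant on a fine grid in a long interval, extended by constants. By the same tail bound, the total error can be made at most $\epsilon/2$. Each interpolant is a constant plus a finite combination of functions $(\cdot-t)_+$. Finally, $\mathbf 1\in\mathcal A$ and $|(Wa-t\mathbf 1)_+|_W\le1+|t|$.

(ii) For twice continuously differentiable $\psi$ and $|v|\le R$,
\[
\psi(v)=\psi(-R)+\psi'(-R)(v+R)_++\int_{-R}^R\psi''(t)(v-t)_+\,dt .
\]
The convex hull of $\mathcal A\cup-\mathcal A$ is compact, so the triangle inequality for $|\cdot|_W$ extends to integrals and series. Hence $|\cos(\omega Wa+\vartheta)|_W\le C(1+\omega^2)$. After a smooth cutoff, $\phi$ has a Fourier series whose coefficients decay faster than any power. Summing over it gives the claim. $\square$

\stmt{Proof of Lemma 1} Suppose that $\lambda(w)$ is a function of the link function. Choose functions $\psi_1,\psi_2,\dots$ that are bounded by one and have dense span in $L^2[0,1]$. Put $\bar f=\iint f$ and $h_l(w)=\int f(w,v)\psi_l(v)dv/\bar f$. The $h_l$ generate the same $\sigma$-field as the link function. By martingale convergence and the density of bounded Lipschitz functions, for each $\epsilon>0$ there are an $m$ and a bounded Lipschitz $\phi$ with
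\[
E\big[\lambda(w)-\phi(h_1(w),\dots,h_m(w))\big]^2<\epsilon^2 .
\]
Take $a_l=(\psi_l(w_j))_j$. Conditioning on $w_i$ shows that $(Da_l)_i/(n\rho_n\bar f)-h_l(w_i)$ has second moment $O(1/(n\rho_n))$. The same bound for the constant trait gives $d/(n\rho_n\bar f)\to_p1$. So $\|Wa_l-(h_l(w_i))_i\|\to_p0$, and Assumption 3 follows from the law of large numbers.

Conversely, suppose that Assumption 3 holds. An eigenfunction of the kernel $f$ with a nonzero eigenvalue, evaluated at $w$, is a linear functional of $f(w,\cdot)$. By the spectral expansion, $f(w_i,w_j)$ is therefore almost surely a function of the two link functions. It follows that the bounded variables $\xi_i=\lambda(w_i)-E[\lambda(w_i)|f(w_i,\cdot)]$ are independent with mean zero given $D$ and all the link functions. Lemma 2 gives $|\xi|_*\to_p0$. Assumption 3 and Lemma A2(i) then give $\ip{\xi}{\lambda}\to_p0$. But $\ip{\xi}{\lambda}\to_pE\xi_1^2$, so $\xi_1=0$ almost surely. $\square$

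\subsection{Proof of Proposition 1}
All of the lower bounds use one device. Given signs $t_i$, draw independent signs $\kappa_i$ with mean $1/2$ and set
\begin{equation}\label{device}
x_i=t_i\kappa_i,\qquad y_i=t_i .
\end{equation}
Agents who are not given a sign have $t_i=x_i=y_i=0$. These data can be read in two ways.
\begin{itemize}
\item \emph{Confounded.} If $t$ is $\F$-measurable, then (\ref{model}) holds with $\beta=0$, $\lambda=t$ and $\varepsilon=0$. An agent with a sign has $\mathrm{Var}(x_i|\F)=3/4$.
\item \emph{Causal.} If the signs are independent and uniform given $\F$, then $E[y_i|x_i,\F]=x_i/2$. So (\ref{model}) holds with $\beta=1/2$ and $\lambda=0$. An agent with a sign has $\mathrm{Var}(x_i|\F)=1$.
\end{itemize}
Assumptions 1--2 hold in both cases if at least a third of the agents have a sign.

Let $H$ be the matrix of inner products modulo two between the $h-1$ nonzero binary vectors of length $\log_2h$. Each row has $h/2$ ones, and two distinct rows share $h/4$ ones. So $HH'=(h/4)(I+\mathbf 1\mathbf 1')$, and every singular value of $H$ is at least $\sqrt h/2$.

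Form as many disjoint copies as possible of the bipartite graph with biadjacency matrix $H$, and leave the other agents isolated. At least half of the agents are covered, so $h/4\le d\le h/2$. On the covered agents, $W$ has an inverse with operator norm at most $2d/\sqrt h\le\sqrt{2d}$.

Give the covered agents independent uniform signs, apply (\ref{device}), and multiply $y$ by $(2d)^{-1/2}$. With $\F=\sigma(t)$, the slope is zero and $\lambda=(2d)^{-1/2}t=Wa$ for some $\|a\|\le1$. With $\F$ trivial, the slope is $(8d)^{-1/2}$ and $\lambda=0$. The data are the same. If $h$ is fixed, inverting block by block shows that $a$ has bounded entries, so Assumption 3 holds. $\square$

\subsection{Proofs of Propositions 2 and 3}
\stmt{Proof of Proposition 2} By Lemma 2, Lemma A1 applies to $p(z)=\sqrt d\,|z|_*$. Thus $\|z_l\|$ and $\sqrt d\,|z_l|_*$ are $O_p(1)$. For every $g$ of finite complexity,
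\[
|\ip{z_l}{\lambda}|\le\|z_l\|\,\|\lambda-g\|+|z_l|_*|g|_W .
\]
This inequality holds for each realization, so $\lambda$ and $g$ may depend on the data. It proves the rate.

Now suppose that Assumption 3 holds and $d\to_p\infty$. By Lemma A2(i), for each $\epsilon>0$ there is a $B$ such that, with probability at least $1-2\epsilon$ for large $n$, some $g$ has $\|\lambda-g\|\le2\epsilon$ and $|g|_W\le B$. Hence $\hat\beta-\beta\to_p0$.

When $B\le d^{1/4}$, comparing the fit of $\hat\lambda$ with that of this $g$ gives
\[
\|\hat\lambda-\lambda\|^2\le4\epsilon^2+4d^{1/4}|\varepsilon|_*+2\|X(\hat\beta-\beta)\|\big(\|\hat\lambda-\lambda\|+2\epsilon\big).
\]
Lemma 2 gives $|\varepsilon|_*=O_p(d^{-1/2})$, and $\|X(\hat\beta-\beta)\|\to_p0$. Since $\epsilon$ is arbitrary, $\|\hat\lambda-\lambda\|\to_p0$. $\square$

\stmt{Proof of Proposition 3} Let $D_i$ be the $i$th row of $D$. With Euclidean inner products, $K$ is the Gram matrix of the vectors
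\[
\Phi_i=e^{-s_i/2}\bigoplus_{q\ge0}\frac{(D_i/\sqrt d)^{\otimes q}}{\sqrt{q!}} .
\]
So $p(z)=(z'Kz/n)^{1/2}$ is a seminorm. Since $K_{ii}=1$, Lemma A1 applies.

For traits $a_1,\dots,a_q\in[-1,1]^n$, put $g_i=e^{-s_i/2}\prod_{j=1}^q(Wa_j)_i$. This is the inner product of $\Phi_i$ with $\sqrt{q!}\bigotimes_j(a_j/\sqrt d)$, a vector of squared length at most $q!(n/d)^q$. By Cauchy--Schwarz,
\begin{equation}\label{mono}
|\ip{z}{g}|\le p(z)\sqrt{q!\,(n/d)^q/n}.
\end{equation}
If $\log d/\log n\to_p1$, then $\ip{z_l}{g}\to_p0$ for each fixed $q$.

It remains to approximate $\phi$ from Assumption 3. The points $(s_i,(Wa_1)_i,\dots,(Wa_m)_i)$ lie in the cone $\mathcal C=\{(s,v):\max_j|v_j|\le s\}$. The functions of the form $e^{-s/2}$ times a polynomial in $(s,v)$ are dense in $C_0(\mathcal C)$. To see this, suppose that a finite signed measure $\mu$ annihilates them. Then $e^{-s/2}\mu$ has an exponential moment and all its moments vanish. Its Fourier transform is thus analytic and zero, so $\mu=0$. Density follows from the Hahn--Banach theorem.

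Multiply $\phi(v)$ by a continuous cutoff in $s$ that equals one for $s\le R$ and zero for $s\ge2R$. The product is in $C_0(\mathcal C)$, and the change in $\|\cdot\|$ is at most $R^{-1/2}\sup|\phi|$. So, uniformly over networks, $\phi(Wa_1,\dots,Wa_m)$ is within $\epsilon$ of a fixed finite combination of vectors covered by (\ref{mono}). Since $\|z_l\|=O_p(1)$ and $\epsilon$ is arbitrary, $\ip{z_l}{\lambda}\to_p0$.

For the second claim, multiply a monomial of degree $q$ by $1=e^{-s_i/2}\sum_js_i^j/(2^jj!)$ and apply (\ref{mono}) to each term. The resulting bound is
\[
\frac{p(z_l)}{\sqrt n}\sum_{j\ge0}\frac{\sqrt{(q+j)!\,c^{-(q+j)}}}{2^jj!}=O_p(n^{-1/2}).\qquad\square
\]

\subsection{Proof of Proposition 4}
\emph{Embedding a local map.} Fix $\ell$, and number the $J=2^{2^\ell}$ functions $\{\pm1\}^\ell\to\{\pm1\}$ from $1$ to $J$. Put
\[
M=\lfloor n/2\rfloor,\qquad N=\big\lfloor M/(\ell J\lceil d_n\rceil)\big\rfloor ,
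\]
so that $N\ge cn^\epsilon$ for large $n$. Let $G:\{\pm1\}^N\to\{\pm1\}^M$ be $\ell$-local. Its $i$th output applies function number $j_i$ to inputs $u(i,1),\dots,u(i,\ell)$.

Call $M$ of the agents visitors. From the others, form disjoint groups of size $\lceil d_n\rceil$ indexed by triples $(u,l,j)$ with $u\le N$, $l\le\ell$ and $j\le J$. Link visitor $i$ to every member of the groups $(u(i,l),l,j_i)$ for $l\le\ell$. There are no other links. Then $d=2M\ell\lceil d_n\rceil/n\asymp d_n$, and the network does not depend on the input to $G$.

Given an input $b$, give each member of group $(u,l,j)$ the trait
\[
\frac{2M}{n}\cdot\frac{2^{l-1}1\{b_u=1\}+2^\ell j/\ell}{2^\ell(J+1)}\in[0,1],
\]
and give everyone else the trait zero. Then $(Wa)_i=0$ unless $i$ is a visitor, in which case
\[
\ell\,2^\ell(J+1)\,(Wa)_i=2^\ell j_i+\sum_{l=1}^\ell2^{l-1}1\{b_{u(i,l)}=1\}.
\]
This positive integer lies in a fixed finite set and determines $G(b)_i$. By interpolation there is a polynomial $\phi$, depending only on $\ell$, such that $\phi(Wa)$ equals $G(b)$ on the visitors and zero elsewhere, with $\phi(0)=0$. Piecewise linear interpolation of the same values shows that Assumption 3 holds for this vector and that its complexity is bounded.

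Apply (\ref{device}) to the visitors. Taking $t=G(b)$ with $b$ uniform and $\F=\sigma(b)$ gives a confounded process in the stated class, with $\beta=0$. Taking $t$ uniform, $\F$ trivial and $a=0$ gives a causal process in the class, with $\beta=1/2$.

\emph{Proof of (ii).} Take the generator of Conjecture 1 with $\tau=2/\epsilon$, and keep its first $M$ outputs. Suppose that a polynomial-time estimator is consistent under both processes. Given a string $t$, construct the data by (\ref{device}) and accept if the estimate exceeds $1/4$. The acceptance probability tends to one for uniform $t$ and to zero for $t=G(b)$. Since $n$ is polynomial in $N$, fixing the network and the best random coins gives polynomial-size circuits. This contradicts the conjecture.

\emph{Proof of (i).} Put $r=\lceil2/\epsilon\rceil$ and $\ell=3r$, and choose a prime $\varrho\in[N/(3\ell),N/\ell]$. For large $n$, $\varrho\ge\ell$ and $\varrho^r\ge M$. Give the visitors distinct polynomials $h_i$ of degree less than $r$ over $\mathbb F_\varrho$. Label $\ell\varrho$ of the inputs by pairs in $\{1,\dots,\ell\}\times\mathbb F_\varrho$, and set $G(b)_i=\prod_{l=1}^\ell b_{l,h_i(l)}$.

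Two distinct polynomials agree at fewer than $r$ points. So in any nonempty set of at most four outputs, some input occurs exactly once, and the product of those outputs has mean zero. In the confounded process, the visitors' outcomes are therefore four-wise independent uniform signs. So are their regressors.

Let $T$ be the trace of the block of $A$ that belongs to the visitors. If $T=0$, the estimator is undefined. Otherwise $E[X'AX]=T$ and $E[X'Ay]=T/2$. Four-wise independence and positive semidefiniteness bound both $E(X'AX)^2$ and $E(y'Ay)^2$ by $3T^2$. Hence $E(X'Ay)^2\le3T^2$ by Cauchy--Schwarz. It follows that
\[
T/2\le T/4+\sqrt{3T^2\,P(X'Ay>T/4)},
\]
so $P(X'Ay>T/4)\ge1/48$. By Markov's inequality, $P(X'AX>96T)\le1/96$. The estimate thus exceeds $1/384$ with probability at least $1/96$, although $\beta=0$. $\square$

\subsection{Proof of Proposition 5}
Let $L=\lceil\log n\rceil$. Part (i) relies on the following lemma.

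\stmt{Lemma A3} Give each agent labels $\alpha_i,\alpha_i'\in\{1,\dots,P\}$ and $\gamma_i\in\{1,\dots,Q\}$, where $Q\le P$. There is a seminorm $\pi$ on $\R^n$ with the following properties.
\begin{itemize}
\item[(a)] $|n^{-1}\sum_iz_iA_{\alpha_i}B_{\alpha'_i}F_{\gamma_i}|\le\pi(z)$ for all vectors $A,B,F$ with entries in $[-1,1]$.
\item[(b)] It can be evaluated to any accuracy in time polynomial in $n$, $P$ and the number of digits.
\item[(c)] If $P\sqrt Q\le n/\log^4n$, then $E\pi(\xi)\le C/\sqrt{\log n}$ for independent mean-zero $\xi_i\in[-1,1]$.
\end{itemize}

\stmt{Proof} Partition the agents into three families of cells. As long as $L$ unassigned agents share a value of $(\alpha,\gamma)$, make them a cell of $\mathcal P_1$. Then do the same with $(\alpha',\gamma)$ to form $\mathcal P_2$. Group the remaining agents by $\gamma$, and cut the groups into at most $2Q$ cells of size at most $\lceil n/Q\rceil$. These form $\mathcal P_3$. The label $\gamma$ is constant on every cell. In a cell of $\mathcal P_3$, each value of $\alpha$ or of $\alpha'$ occurs fewer than $L$ times.

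Let $\mathcal E$ be the set of linear functionals $\tilde E$ on polynomials of degree at most four on $\{\pm1\}^{2P}$ such that $\tilde E1=1$ and $\tilde Eh^2\ge0$ for every $h$ of degree at most two. Writing the variables as $(A,B)$, define $\pi=\pi_1+\pi_2+\pi_3$ by
\[
\pi_j(z)^2=\frac{|\mathcal P_j|}{n^2}\max_{\tilde E\in\mathcal E}\sum_{I\in\mathcal P_j}\tilde E\Big(\sum_{i\in I}z_iA_{\alpha_i}B_{\alpha_i'}\Big)^2 .
\]
Each $\pi_j$ is a maximum of seminorms and so is a seminorm.

For (a), multilinearity lets us take the entries to be signs. Evaluation at a point belongs to $\mathcal E$, so (a) follows from Cauchy--Schwarz over the cells. For (b), the maximum is a semidefinite program in the moments. Its feasible set is bounded and contains a ball of inverse polynomial radius around the moments of the uniform distribution. The ellipsoid method therefore applies (Gr\"otschel et al.\ 1988).

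For (c), fix a family and expand the squares. The diagonal terms total at most $n$. An ordered pair $i\ne i'$ in a cell contributes $\xi_i\xi_{i'}\tilde E[UV]$, where the monomials $U$ and $V$ are determined by a row index and a column index:
\[
\begin{array}{c|cc|cc|cc}
 &U&V&\text{row}&\text{column}&R&T\\\hline
\mathcal P_1&B_{\alpha'_i}&B_{\alpha'_{i'}}&\alpha'_i&\alpha'_{i'}&P&nL\\
\mathcal P_2&A_{\alpha_i}&A_{\alpha_{i'}}&\alpha_i&\alpha_{i'}&P&nL\\
\mathcal P_3&A_{\alpha_i}A_{\alpha_{i'}}&B_{\alpha'_i}B_{\alpha'_{i'}}&(\alpha_i,\alpha_{i'})&(\alpha'_i,\alpha'_{i'})&P^2&n^2/Q
\end{array}
\]
Here $R$ is the number of rows and of columns, and $T$ bounds the total number of pairs. In any one cell, each row and each column is used by at most $L^2$ pairs.

Put $\Delta=T/R$. Let $\omega_u$ be $\Delta$ plus the total number of pairs in row $u$, and define $\omega'_v$ in the same way for column $v$. For a cell $I$, let $M_I$ be the $R\times R$ matrix to which each pair of $I$ adds $\xi_i\xi_{i'}/\sqrt{\omega_u\omega'_v}$ in its position $(u,v)$. The matrices $M_I$ are independent with mean zero. For $\zeta\in\R^R$, Cauchy--Schwarz within each column gives
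\[
\sum_I|M_I'\zeta|^2\le\frac{L^2}{\Delta}\sum_{\text{pairs}}\frac{\zeta_u^2}{\omega_u}\le\frac{L^2}{\Delta}|\zeta|^2 .
\]
The same bound holds with $M_I$ in place of $M_I'$.

For fixed $R\times R$ matrices with $\|\sum M_IM_I'\|_{op}$ and $\|\sum M_I'M_I\|_{op}$ at most $v_0$, and independent uniform signs $r_I$, we have $E\|\sum r_IM_I\|_{op}\le\sqrt{2v_0\log(2R)}$ (Tropp 2015, Theorem 4.1.1). By symmetrization and $R\le n^2$, the sum $\bar M=\sum_IM_I$ satisfies
\[
E\|\bar M\|_{op}\le CL\sqrt{\log n/\Delta}.
\]

Let $\mathbf u$ and $\mathbf v$ be the vectors of row and column monomials, multiplied by $\sqrt{\omega_u}$ and $\sqrt{\omega'_v}$. The off-diagonal terms total $\tilde E[\mathbf u'\bar M\mathbf v]$. The polynomial $\|\bar M\|_{op}(|\mathbf u|^2+|\mathbf v|^2)/2-\mathbf u'\bar M\mathbf v$ is a sum of squares of polynomials of degree at most two. Also $|\mathbf u|^2$ and $|\mathbf v|^2$ are constants no larger than $2T$. So the total is at most $2T\|\bar M\|_{op}$ for every $\tilde E\in\mathcal E$, and
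\[
E\pi_j(\xi)^2\le\frac{|\mathcal P_j|}{n^2}\Big(n+CL\sqrt{TR\log n}\Big).
\]
For $j=1,2$ we have $|\mathcal P_j|\le n/L$, and the bound is $1/L+C\sqrt{LP\log n/n}$. For $j=3$ the bound is $2Q/n+CLP\sqrt{Q\log n}/n$. Both are $O(1/\log n)$. $\square$

\stmt{Proof of Proposition 5(i)} Include each agent in a set $S$ with probability $L/d$, independently of each other and of everything else, and add $S$ to $\F$. Define $(\hat Wa)_i=L^{-1}\sum_{j\in S}D_{ij}a_j$. Given the network and a trait $a\in[-1,1]^n$, we have $E\|\hat Wa-Wa\|^2\le1/L$.

Let $L'$ be the largest number of friends that any agent has in $S$, or one if that is larger. Let $N=|S|+1$. By Chernoff's inequality, the degree bound and a union bound, $L'\le CL$ and $N\le2nL/d$ with probability approaching one. Both $\hat Wa$ and $Wa$ are then bounded. So for a fixed polynomial $\phi$,
\begin{equation}\label{sub}
\|\phi(\hat Wa_1,\dots,\hat Wa_m)-\phi(Wa_1,\dots,Wa_m)\|\to_p0 .
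\end{equation}

List agent $i$'s friends in $S$ as $j(i,1),\dots,j(i,L')$, padding with a dummy agent whose traits are zero. Let $r=\lfloor q/2\rfloor$. For each $t\in\{1,\dots,L'\}^q$, split the tuple $(j(i,t_1),\dots,j(i,t_q))$ into blocks $\alpha_i$, $\alpha'_i$ and $\gamma_i$ of lengths $r$, $r$ and $q-2r$. Let $\pi_t$ be the seminorm of Lemma A3 with $P=N^r$ and $Q=N^{q-2r}$. The assumed lower bound on $d$ gives $P\sqrt Q=N^{q/2}\le n/\log^4n$ for large $n$.

Let $p$ be $\sqrt{\log n}$ times the average of the $\pi_t$. By Lemma A3(c), Lemma A1 applies. By Lemma A3(b), the ellipsoid method solves the convex program (\ref{prog}) to within one in polynomial time.

For a monomial with $q'\le q$ factors,
\[
\prod_{h=1}^{q'}(\hat Wa_h)_i=\Big(\frac{L'}{L}\Big)^{q'}\frac1{(L')^q}\sum_t\prod_{h=1}^{q'}a_{h,j(i,t_h)} .
\]
Each product on the right has the form in Lemma A3(a). The inner product of $z_l$ with the monomial is therefore at most $Cp(z_l)/\sqrt{\log n}=o_p(1)$ in absolute value. Together with (\ref{sub}), Assumption 3 and $\|z_l\|=O_p(1)$, this gives $\ip{z_l}{\lambda}\to_p0$. $\square$

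\stmt{Proof of Proposition 5(ii)} Put $N=\lfloor n/d_n\rfloor$. For some $\epsilon'>0$ and all large $n$, we have $n\le N^{q/2-\epsilon'}$. Take $n$ pairs $(S_i,t_i)$ from either distribution in Conjecture 2. Give each agent an independent uniform home group $u_i\in\{1,\dots,N\}$. Link distinct agents $i$ and $j$ when $u_j\in S_i$ or $u_i\in S_j$, and generate $x_i$ and $y_i$ by (\ref{device}).

Since $n/N\ge\log^2n$, Bernstein's inequality and a union bound show that all degrees are $(1+o_p(1))2qn/N$, uniformly. If the $t_i$ are uniform, this is a process in the stated class with $\beta=1/2$ and $\lambda=0$.

Suppose instead that $t_i=\nu_i\chi_i$ with $\chi_i=\prod_{u\in S_i}b_u$. Let $\F$ be generated by $b$ and all the types $(u_i,S_i)$. The pairs $(x_i,y_i)$ are independent given $\F$. The mean $E[y_i|x_i,\F]$ is a fixed function of the two signs $x_i$ and $\chi_i$ that changes sign when both do. So it equals $\beta x_i+\gamma\chi_i$ for constants $\beta$ and $\gamma$, where
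\[
\beta=\frac{\mathrm{Cov}(x_i,y_i|\F)}{\mathrm{Var}(x_i|\F)}=\frac{(1-\theta^2)/2}{1-\theta^2/4}<\frac12 .
\]
Assumptions 1--2 hold with $\lambda_i=\gamma\chi_i$.

Take the trait $a_j=b_{u_j}$. Given $b$ and $i$'s type, the variables $D_{ij}a_j$ for $j\neq i$ are independent, with variance at most $2q/N$ and mean
\[
\frac1N\sum_{u\in S_i}b_u+\frac q{N^2}\sum_{u\notin S_i}b_u .
\]
Since $N^{-1}\sum_ub_u\to_p0$, Bernstein's inequality gives $(Wa)_i=(2q)^{-1}\sum_{u\in S_i}b_u+o_p(1)$ uniformly in $i$. A product of $q$ signs is determined by their sum, which takes $q+1$ values. It is thus a polynomial of degree at most $q$ in that sum, and this process is also in the stated class.

A polynomial-time estimator that is consistent under both processes would distinguish the two distributions, by comparing its output with $(\beta+1/2)/2$. This contradicts Conjecture 2. $\square$

\end{document}
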